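\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Pb}{\mathbf{P}}
\newcommand{\bA}{\mathbb{A}}
\newcommand{\bC}{\mathbb{C}}
\newcommand{\bU}{\mathbb{U}}
\newcommand{\av}[1]{\langle #1\rangle}
\DeclareMathOperator{\ran}{ran}

\title{The Lifetime of Mean-field Stochastic $H_\infty$ Control\\ in Finite Populations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mean-field stochastic $H_\infty$ control bounds an expected output energy in the limit of infinitely many agents. This paper asks how long the bound can be kept on the sample path of $M$ agents. The agents are linear and time-invariant, share one non-anticipating disturbance, and have i.i.d.\ multiplicative noises with all moments finite. The state weight is positive definite and the mean-field model is stabilizable. Let $\gamma_*$ be the mean-field attenuation level and $\kappa$ the supremum of the orders of the moments that can be stabilized in a single agent. Firstly, below $\gamma_*$ every controller can be made to violate the bound in an expected time that stays bounded as $M\to\infty$. Secondly, above $\gamma_*$ and for any $2<p<\kappa$, a nonlinear mean-field feedback keeps the bound for order $M^{p/2-1}$ steps. Thirdly, under a generic excitation condition no causal controller, even a centralized one, has an exponent larger than $\kappa/2-1$. Linear feedbacks designed by the bounded real inequalities can fall arbitrarily far short of this exponent.
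\end{abstract}

\section{Introduction}

We study a population of $M$ agents
\begin{equation}\label{sys}
\begin{cases}
x_i(k+1)=Ax_i(k)+\tilde A\bar x(k)+B\nu(k)+Fu_i(k)+[Cx_i(k)+\tilde C\bar x(k)+D\nu(k)]\omega_i(k),\\[2pt]
z_i(k)=\begin{bmatrix}\Phi x_i(k)\\ u_i(k)\end{bmatrix},\qquad x_i(0)=x_0\in R^n,\qquad i=1,\dots,M.
\end{cases}
\end{equation}
Here $\bar x$ is the average of the states, $u_i\in R^q$ is the control of agent $i$, and the disturbance $\nu\in R^l$ is common to all agents. Write $e(k)=M^{-1}\sum_i|z_i(k)|^2$. For $x_0=0$, we ask up to which time $K$ a controller can maintain
\begin{equation}\label{gain}
\sum_{k=0}^K e(k)\le\gamma^2\sum_{k=0}^K|\nu(k)|^2 .
\end{equation}
No expectation is taken in (\ref{gain}).

Stochastic $H_\infty$ control with multiplicative noise was developed in \cite{HP,EHP}, and mean-field linear-quadratic control in \cite{Yong,ELN}. Zhang and Ma \cite{ZM} combined the two. They obtained a bounded real lemma and an $H_2/H_\infty$ design, with feedbacks $U(x-\E x)+\bU\E x$, for systems in which $\E x$ replaces $\bar x$. They motivate that model as the limit of a particle system with a common disturbance, which is (\ref{sys}) with equal controls. Later work treats continuous time \cite{FMTM}, robust social optima with a common disturbance \cite{WHZ}, and $H_\infty$ bounds for many agents with uncertain parameters \cite{AHS}. The expected cost of mean-field control in a finite population is analysed in \cite{HY}.

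The law of large numbers links the two models on a fixed horizon. A real population, however, has a fixed size and runs for a long time. To our knowledge it has not been determined how long the mean-field guarantee then lasts, or which controller makes it last longest.

For a fixed linear feedback one can guess the answer. Linear recursions with random coefficients have power tails \cite{Kesten,SB}, and their maxima over time grow accordingly \cite{HRRV}. A single agent of size $\sqrt M$ changes $e(k)$ by order one. If the tail exponent is $\kappa$, such an agent should appear when $MK\cdot M^{-\kappa/2}\approx1$. This heuristic leaves the control problem open. A centralized nonlinear controller sees large agents as they emerge, and can also act on them through $\bar x$. Moreover, the gain that gives the best attenuation generally differs from the gain that gives the lightest tail.

Put $\bA=A+\tilde A$ and $\bC=C+\tilde C$. We assume throughout:
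\begin{itemize}
\item[(A1)] The $\omega_i(k)$ are independent copies of a real random variable $\omega$ with $\E\omega=0$, $\E\omega^2=1$ and all moments finite.
\item[(A2)] $\Phi^T\Phi>0$.
\item[(A3)] $(A+FU)^TP(A+FU)+C^TPC<P$ for some $U$ and $P>0$, and $(\bA,F)$ is stabilizable.
\end{itemize}
Let $T_M(\gamma)$ be the expected time of the first violation of (\ref{gain}), for the best causal controller against the worst non-anticipating disturbance. Let $\gamma_*$ be the mean-field level for a common disturbance (Definition \ref{d:level}), and $\kappa\in(2,\infty]$ the moment index of one agent (Definition \ref{d:kappa}). Our main theorem states that $\limsup_MT_M(\gamma)<\infty$ for $\gamma<\gamma_*$, and that
\[
\lim_{M\to\infty}\frac{\log T_M(\gamma)}{\log M}=\frac\kappa2-1\qquad\text{for every }\gamma>\gamma_* .
\]
The upper bound in this limit needs an excitation condition, which holds for generic $D$ and whenever $[D\ \ \bC B]$ has rank $n$. Under this condition, the exponent does not improve when $\gamma$ is raised or when control is centralized. It is approached by a feedback that uses only the agent's own state, the population mean and a running variance.

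Section 2 discusses moment stabilizability. Section 3 proves a pathwise bounded real lemma. Section 4 proves the converse bounds and the main theorem. Section 5 gives the design procedure and examples, and Section 6 concludes.

We use the following notation. $\av{a_i}=\bar a=M^{-1}\sum_ia_i$. $|y|$: the Euclidean norm. $|y|_P^2=y^TPy$. $\|\cdot\|_p$: the $L^p$ norm of a random variable. $p'=p/(p-1)$. $\mathcal F_k$: the $\sigma$-algebra of all noises before time $k$. $\E_k$: conditional expectation given $\mathcal F_k$. A \emph{disturbance} is a process with $\nu(k)$ measurable for $\mathcal F_k$. The letter $c$ denotes positive constants that do not depend on $M$, time, the disturbance or, in Section 4, the controller. For independent centered random vectors $X_i\in R^n$ we use
\begin{equation}\label{mz}
\Big\|\sum_iX_i\Big\|_t\le c_t\Big(\sum_i\|X_i\|_t^{s}\Big)^{1/s},\qquad s=\min\{t,2\},\quad 1\le t<\infty .
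\end{equation}
For $t\le 2$ this is the von Bahr--Esseen inequality \cite{vBE}. For $t\ge2$ it follows from the Marcinkiewicz--Zygmund and Minkowski inequalities.

\section{Moment Stabilizability}

Consider a single agent without coupling or disturbance, with adapted control $v$:
\begin{equation}\label{one}
y(k+1)=Ay(k)+Fv(k)+Cy(k)\omega(k).
\end{equation}

\begin{definition}\label{d:kappa}
Let $p\ge2$. The triple $(A,C,F)$ is \emph{$p$-stabilizable} if there are a norm $N$ on $R^n$, a number $\theta\in(0,1)$ and a continuous, positively homogeneous map $f:R^n\to R^q$ with
\begin{equation}\label{contr}
\|N(Ay+Ff(y)+Cy\omega)\|_p\le\theta N(y)\qquad\text{for all }y .
\end{equation}
The \emph{moment index} $\kappa$ is the supremum of such $p$.
\end{definition}

Inequality (\ref{contr}) persists when $p$ is lowered. By (A3) it holds with $p=2$, $N=|\cdot|_P$ and $f(y)=Uy$. By continuity and compactness of the unit sphere, the same $N$ and $f$ work for some exponent larger than 2. Hence $\kappa>2$.

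The next lemma shows that Definition \ref{d:kappa} agrees with the usual meaning of the term. It is a controlled version of the extremal norm construction for the $p$-radius \cite{Prot}. For the stabilization of general moments in scalar systems with random control gain, see \cite{RS}.

\begin{lemma}\label{l:alt}
Let $p\ge 2$. Either $(A,C,F)$ is $p$-stabilizable, or there is a nonzero seminorm $N$ with
\begin{equation}\label{sub}
N(y)\le\|N(Ay+Fv+Cy\omega)\|_p\qquad\text{for all }y,v .
\end{equation}
The first case holds if and only if, from every initial state, some control achieves $\E|y(k)|^p\to0$.
\end{lemma}

\begin{proof}
Put $J_1(y)=|y|^p$ and
\begin{equation}\label{vi}
J_{t+1}(y)=\min_v\big\{|y|^p+|v|^p+\E J_t(Ay+Fv+Cy\omega)\big\}.
\end{equation}
By induction, the $J_t^{1/p}$ form a nondecreasing sequence of norms. Let $j_t=\max_{|y|=1}J_t(y)$.

If $j_t$ is bounded, then $J_t\to J$ uniformly on the sphere, $N=J^{1/p}$ is a norm, and $J$ is a fixed point of (\ref{vi}). The minimizer $f(y)$ is unique by strict convexity, so it is continuous and homogeneous. Since $\E J(Ay+Ff(y)+Cy\omega)\le J(y)-|y|^p$, we get (\ref{contr}).

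If $j_t\to\infty$, a subsequence of the 1-Lipschitz functions $(J_t/j_t)^{1/p}$ converges to a nonzero seminorm $N$. Divide
\[
J_t(y)\le J_{t+1}(y)\le|y|^p+|v|^p+\E J_t(Ay+Fv+Cy\omega)
\]
by $j_t$ and pass to the limit to get (\ref{sub}).

Finally, (\ref{contr}) makes $\E|y(k)|^p$ decay under $v=f(y)$, while (\ref{sub}) gives $\E N(y(k))^p\ge N(y(0))^p$ under every control.
\end{proof}

Call $\psi(k)\in R^n$ an \emph{adjoint process} if $\psi(k)$ is a function of $\omega(0),\dots,\omega(k-1)$ and
\begin{equation}\label{adj}
\psi(k)=\E_k[(A+C\omega(k))^T\psi(k+1)],\qquad F^T\E_k\psi(k+1)=0 .
\end{equation}
Let $\Psi_p$ be the set of initial values of adjoint processes for which $\|\psi(k)\|_{p'}$ is finite and decays exponentially. It is a subspace of $R^n$ and grows with $p$.

\begin{lemma}\label{l:adj}
If $p>\kappa$, then $\Psi_p\ne\{0\}$.
\end{lemma}

\begin{proof}
Fix $p_0\in(\kappa,p)$ and a nonzero seminorm $N$ satisfying (\ref{sub}) with exponent $p_0$. Give $\mathcal E=(\ker N)^\perp$ the dual norm $N_*(\xi)=\sup\{\xi^Ty:N(y)\le1\}$. For $r\in\{p_0,p\}$, let $N_{r,t}(y)$ be the infimum of $\|N(y(t))\|_r$ over adapted $L^r$ controls, with $y(0)=y$. By (\ref{sub}), $N\le N_{r,t}\le N_{r,t+1}$.

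Suppose that $\xi^Ty\le\lambda N_{r,t}(y)$ for all $y$. Then $y(t)\mapsto\xi^Ty(0)$ is a well-defined functional of norm at most $\lambda$ on the subspace of terminal states in $L^r(R^n/\ker N)$. The Hahn--Banach theorem gives an $\mathcal E$-valued function $\psi(t)$ of $\omega(0),\dots,\omega(t-1)$ with
\begin{equation}\label{hb}
\|N_*(\psi(t))\|_{r'}\le\lambda,\qquad \E[\psi(t)^Ty(t)]=\xi^Ty(0)
\end{equation}
for all initial states and all $L^r$ controls. Define $\psi(k)$ for $k<t$ by the first equation in (\ref{adj}). These vectors lie in $L^{r'}$ by the conditional H\"older inequality, and
\[
\E[\psi(t)^Ty(t)]=\psi(0)^Ty(0)+\sum_{k<t}\E[\psi(k+1)^TFv(k)].
\]
Comparing with (\ref{hb}), we see that $\psi$ is an adjoint process on $[0,t]$ with $\psi(0)=\xi$.

For $\xi\in\mathcal E$, let $\lambda_t(\xi)$ be the least $\lambda\ge0$ with $\xi^Ty\le\lambda N_{p,t}(y)$ for all $y$. The $\lambda_t$ are seminorms, and $\lambda_{t+1}\le\lambda_t\le N_*$. Suppose that some $\xi$ has $\lambda_t(\xi)=N_*(\xi)=1$ for all $t$. Take $\psi(t)$ from (\ref{hb}) with $r=p_0$ and $\lambda=1$. H\"older's inequality gives
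\[
1=\lambda_t(\xi)\le\|N_*(\psi(t))\|_{p'}\le\|N_*(\psi(t))\|_{p_0'}\le1 .
\]
Since $p'<p_0'$, this forces $N_*(\psi(t))=1$ almost surely. So $|\xi^Ty(0)|\le\E N(y(t))$. Under the feedback in (A3) the right side tends to zero. Thus $\xi=0$, a contradiction.

By compactness there are therefore $t$ and $\lambda<1$ with $\lambda_t\le\lambda N_*$, that is, $N\le\lambda N_{p,t}$. Conditioning at the times $t,2t,\dots$ gives $N\le\lambda^hN_{p,ht}$ for all $h\ge1$. Apply (\ref{hb}), with $r=p$ and horizon $ht$, to each vector of a basis of $\mathcal E$, and extend linearly. For large $h$ we obtain adjoint processes $\psi^\xi$ on $[0,ht]$, linear in $\xi\in\mathcal E$, with
\[
\psi^\xi(0)=\xi,\qquad\psi^\xi(ht)\in\mathcal E,\qquad\|N_*(\psi^\xi(ht))\|_{p'}\le\tfrac12N_*(\xi).
\]
Restarting this construction at the multiples of $ht$, with the shifted noise, shows that $\mathcal E\subset\Psi_p$.
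\end{proof}

\begin{definition}\label{d:exc}
Let $\kappa<\infty$ and $\mathcal X_0=(\bigcap_{p>\kappa}\Psi_p)^\perp$. System (\ref{sys}) is \emph{excitable} if $\ran[D\ \ \bC B]\not\subset\mathcal X_0$.
\end{definition}

The subspaces $\Psi_p$ are nested and nonzero, so $\mathcal X_0\ne R^n$. Also $\mathcal X_0$ depends only on $A$, $C$, $F$ and the law of $\omega$. Hence (\ref{sys}) is excitable for all $D$ outside a proper linear subspace of matrices, and whenever $[D\ \ \bC B]$ has rank $n$. Some condition of this kind is needed: if $D=0$ and $\bC=0$, agents with equal controls never feel the noise.

\begin{remark}\label{r:finite}
If $\omega$ is unbounded and $C$ is not nilpotent, then $\kappa<\infty$ whatever $F$ is. Indeed, let $I$ be the indicator of $\{\omega>t\}$ or of $\{\omega<-t\}$, chosen with $\E I>0$, and put $h(\omega)=(I-\E I)/\E[\omega I]$. Then $h$ is bounded, $\E h=0$, $\E[h\omega]=1$ and $\|h\|_1\le2/t$. Under any $L^p$ control,
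\[
C^ky(0)=\E[h(\omega(0))\cdots h(\omega(k-1))y(k)],\qquad\text{so}\qquad|C^ky(0)|\le\|h\|_{p'}^k\|y(k)\|_p .
\]
For large $t$ and then large $p$, $\|h\|_{p'}$ is below the spectral radius of $C$, which excludes (\ref{contr}).
\end{remark}

\section{Pathwise Bounded Real Lemma}

\begin{definition}\label{d:level}
A pair of gains $(U,\bU)$ is \emph{certified at level $\gamma>0$} if there are $P,Q>0$ such that, for $y\ne0$ and $(m,\nu)\ne0$,
\begin{gather}
|(A+FU)y|_P^2+|Cy|_P^2+|\Phi y|^2+|Uy|^2<|y|_P^2,\label{brP}\\
|(\bA+F\bU)m+B\nu|_Q^2+|\bC m+D\nu|_P^2+|\Phi m|^2+|\bU m|^2<|m|_Q^2+\gamma^2|\nu|^2 .\label{brQ}
\end{gather}
The \emph{mean-field level} $\gamma_*$ is the infimum of the levels at which some pair is certified.
\end{definition}

By (A3), $\gamma_*<\infty$. Conditions (\ref{brP})--(\ref{brQ}) are the stationary inequality form of the bounded real lemma of \cite{ZM} for a disturbance with $\nu=\E\nu$. They make $|\E x|_Q^2+\E|x-\E x|_P^2$ a storage function of the mean-field model.

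Fix a certified pair and exponents $2<p<p_1<\kappa$. Choose $\varepsilon>0$ so that (\ref{brP}) and (\ref{brQ}) still hold when $\varepsilon|y|^2$ and $\varepsilon(|m|^2+|\nu|^2)$, respectively, are added on the left. Choose $N$, $f$, $\theta<1$ and $r>2$ so that (\ref{contr}) holds with exponent $p_1$ and
\begin{equation}\label{rmom}
\big\|\,|(A+FU)y+Cy\omega|_P\big\|_r\le\theta|y|_P .
\end{equation}
Multiplying $N$ by a large constant, we may assume
\begin{equation}\label{scale}
N(y)^2\ge2|y|_P^2,\qquad(1-\theta)N(y)^2\ge|\Phi y|^2+|f(y)|^2+\varepsilon|y|^2 .
\end{equation}
Fix $\rho\in(\theta,1)$ and put
\[
m(k)=\bar x(k),\quad y_i(k)=x_i(k)-m(k),\quad S(k)^2=\rho^2S(k-1)^2+\av{|y_i(k)|^2},\quad S(-1)=0 .
\]
For a small $\eta>0$, call agent $i$ an \emph{outlier} at time $k$ if
$\eta|y_i|_P^r>(N(y_i)^2-|y_i|_P^2)S^{r-2}$. The feedback is
\begin{equation}\label{law}
u_i=\bU m+v_i,\qquad v_i=\begin{cases}f(y_i)&\text{if $i$ is an outlier},\\ Uy_i&\text{otherwise}.\end{cases}
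\end{equation}
Thus each agent uses the law that belongs to the smaller term in
\[
V(y;S)=\min\big\{|y|_P^2+\eta|y|_P^r/S^{r-2},\ N(y)^2\big\},\qquad V(0;0)=0 .
\]
Switching by the smaller of two Lyapunov functions is a known device \cite{MBA}. Here the population sets the scale of the switch.

The function $V$ is nonincreasing in $S$. Where its first term is the smaller one, $\eta(|y|_P/S)^{r-2}\le c$, so the gradient of that term is at most $c|y|$. Hence, with $c$ independent of $\eta$ and $S$,
\begin{equation}\label{lip}
0\le V(y;S)\le c|y|^2,\qquad|V(y;S)-V(w;S)|\le c(|y|+|w|)|y-w| .
\end{equation}

We now omit the argument $k$ and mark time $k+1$ by a superscript $+$. Let
\[
b=\bC m+D\nu,\quad w_i=Ay_i+Fv_i+(Cy_i+b)\omega_i,\quad\Lambda^2=S^2+|b|^2,\quad\hat S=\max\{\rho S,|b|/2\}.
\]
The closed loop is
\begin{equation}\label{cl}
m^+=(\bA+F\bU)m+B\nu+\bar w,\qquad y_i^+=w_i-\bar w .
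\end{equation}
Call step $k$ \emph{good} if $|\av{(Cy_i+b)\omega_i}|\le\eta\Lambda$, and each of $\av{|w_i|^2}$ and $\av{V(w_i;\hat S)}$ differs from its $\E_k$-expectation by at most $\eta\Lambda^2$. Define
\[
W(k)=|m(k)|_Q^2+\av{V(y_i(k);S(k))}+\varepsilon\rho^2S(k-1)^2 .
\]

\begin{lemma}\label{l:diss}
For small $\eta$ there is $\alpha\in(0,1)$, with $\eta$ and $\alpha$ independent of $M$, such that on every good step $S^+\ge\hat S$, $|\bar w|\le\Lambda$ and
\begin{equation}\label{diss}
W(k+1)+e(k)\le(1-\alpha)W(k)+\gamma^2|\nu(k)|^2 .
\end{equation}
\end{lemma}

\begin{proof}
In this proof $c$ does not depend on $\eta$, and $o(1)$ tends to zero with $\eta$, uniformly in everything else. If $S=0$, all $y_i$ vanish, there are no outliers, and quotients with numerator zero are read as zero.

Let $I_i$ indicate that $i$ is an outlier. By (\ref{scale}), an outlier has $\eta|y_i|_P^{r-2}>S^{r-2}$. Since $\av{|y_i|^2}\le S^2$ and $\av{y_i}=0$,
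\begin{equation}\label{few}
\av{I_i}=o(1),\qquad\av{|y_i|I_i}=o(1)S,\qquad|\bar v|=|\av{(f(y_i)-Uy_i)I_i}|=o(1)S .
\end{equation}

Suppose that $i$ is not an outlier. By (\ref{brP}),
\[
\E_k|w_i|_P^2+|\Phi y_i|^2+|v_i|^2+\varepsilon|y_i|^2\le|y_i|_P^2+2b^TPCy_i+|b|_P^2 .
\]
By (\ref{rmom}) and $\theta<\rho$, we have $\E_k|w_i|_P^r\le(\theta|y_i|_P+c|b|)^r\le\rho^r|y_i|_P^r+c|b|^r$. Therefore
\[
\eta\,\E_k|w_i|_P^r/\hat S^{r-2}\le\eta|y_i|_P^r/S^{r-2}+c\eta|b|^2 .
\]
If $i$ is an outlier, then $\E_kN(w_i)^2\le(\theta N(y_i)+N(b))^2\le\theta N(y_i)^2+c|b|^2$. So (\ref{scale}) gives
\[
\E_kN(w_i)^2+|\Phi y_i|^2+|v_i|^2+\varepsilon|y_i|^2\le N(y_i)^2+c|b|^2 .
\]
Average these inequalities, using (\ref{few}) and $\av{y_i(1-I_i)}=-\av{y_iI_i}$:
\begin{equation}\label{avg}
\E_k\av{V(w_i;\hat S)}+\av{|\Phi y_i|^2+|v_i|^2+\varepsilon|y_i|^2}\le\av{V(y_i;S)}+|b|_P^2+o(1)\Lambda^2 .
\end{equation}

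Now let the step be good. Then $\bar w=F\bar v+\av{(Cy_i+b)\omega_i}$ has size $o(1)\Lambda$. Also $|b|^2\le\av{|Cy_i+b|^2}\le\E_k\av{|w_i|^2}\le c\Lambda^2$. Hence, for small $\eta$,
\[
(S^+)^2=\rho^2S^2+\av{|w_i|^2}-|\bar w|^2\ge\rho^2S^2+|b|^2-o(1)\Lambda^2\ge|b|^2/4 .
\]
Since $S^+\ge\rho S$ always holds, $S^+\ge\hat S$. By monotonicity and (\ref{lip}),
\[
\av{V(y_i^+;S^+)}\le\av{V(w_i-\bar w;\hat S)}\le\E_k\av{V(w_i;\hat S)}+o(1)\Lambda^2 .
\]
Combine this with (\ref{avg}), (\ref{cl}), (\ref{brQ}) and the identities
\[
e=|\Phi m|^2+|\bU m|^2+2\bar v^T\bU m+\av{|\Phi y_i|^2+|v_i|^2},\qquad\av{|y_i|^2}=S(k)^2-\rho^2S(k-1)^2 .
\]
The result is
\[
W^+-W+e\le\gamma^2|\nu|^2-\varepsilon\big(|m|^2+|\nu|^2+(1-\rho^2)S^2\big)+o(1)\big(|m|^2+|\nu|^2+S^2\big).
\]
As $W\le c(|m|^2+S^2)$, this gives (\ref{diss}) for small $\eta$.
\end{proof}

Fix such an $\eta$. Let $G_k\in\mathcal F_k$ be the event that steps $0,\dots,k-1$ are good.

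\begin{lemma}\label{l:good}
For every disturbance and every $k$, $\Pb(G_k\setminus G_{k+1})\le cM^{1-p/2}$.
\end{lemma}

\begin{proof}
Put $a_i=y_i/S$, with $a_i=v_i/S=0$ if $S=0$. Then $\av{|a_i|^2}\le1$. On a good step, Lemma \ref{l:diss} and $\Lambda\le c\hat S$ give
\[
N(a_i^+)\le\rho^{-1}N(Aa_i+Fv_i/S+Ca_i\omega_i)+c(1+|\omega_i|).
\]
If $i$ is an outlier, then $v_i/S=f(a_i)$ and (\ref{contr}) applies. Otherwise $\eta|a_i|_P^r\le N(a_i)^2$, so $a_i$ and $v_i/S$ are bounded by a constant. Thus $\mu_k=\|N(a_i(k))1_{G_k}\|_{p_1}$ satisfies $\mu_0=0$ and $\mu_{k+1}\le(\theta/\rho)\mu_k+c$. It is therefore bounded. With $\delta=\frac12-\frac p{2p_1}>0$, Markov's inequality gives
\[
\Pb\big(G_k\cap\{\max_i|a_i(k)|>M^{1/2-\delta}\}\big)\le cM^{1-p/2}.
\]

Now condition on $\mathcal F_k$ and suppose that $\max_i|a_i|\le M^{1/2-\delta}$. If $\Lambda=0$, the step is good. Otherwise divide the three deviations that define a good step by $\Lambda$, $\Lambda^2$ and $\Lambda^2$. Each becomes an average of independent centered variables with $L^t$ norms at most $c_t(1+|a_i|^2)$, for any $t\ge2$. By (\ref{mz}), its conditional $L^t$ norm is at most
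\[
\frac cM\Big(\max_i(1+|a_i|^2)\sum_i(1+|a_i|^2)\Big)^{1/2}\le cM^{-\delta}.
\]
So the step fails to be good with conditional probability at most $cM^{-\delta t}$. Take $t$ large.
\end{proof}

\begin{theorem}[Pathwise bounded real lemma]\label{t:brl}
Assume (A1)--(A3). Let $(U,\bU)$ be certified at level $\gamma$ by $(P,Q)$, and let $2<p<\kappa$. Then there is a feedback (\ref{law}), with parameters independent of $M$ and $K$, that has the following property. For every $x_0$ and every disturbance, with probability at least $1-c(K+1)M^{1-p/2}$,
\[
\sum_{j=0}^ke(j)\le|x_0|_Q^2+\gamma^2\sum_{j=0}^k|\nu(j)|^2,\qquad e(k)\le|x_0|_Q^2+\frac{\gamma^2}\alpha\max_{j\le k}|\nu(j)|^2\qquad\text{for all }k\le K .
\]
\end{theorem}

\begin{proof}
By Lemma \ref{l:good}, $G_{K+1}$ has at least the stated probability. On this event (\ref{diss}) holds for all $k\le K$. Since $W\ge0$ and $W(0)=|x_0|_Q^2$, summing gives the first inequality and iterating gives the second.
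\end{proof}

\section{Main Results}

\begin{definition}
A \emph{controller} is a sequence of measurable maps that determine $(u_1(k),\dots,u_M(k))$ from all noises and all values of $\nu$ before time $k$. For $x_0=0$, let $\tau$ be the first $K$ at which (\ref{gain}) fails. The \emph{lifetime} of a controller is $\inf_\nu\E\tau$, taken over all disturbances. The supremum of the lifetimes of all controllers is $T_M(\gamma)$.
\end{definition}

This class contains all centralized, nonlinear, time-varying state feedbacks with memory. We first show that none of them can prevent bursts of energy. The idea is to pair the states with independent \emph{centered} copies of an adjoint process. The adjoint equation removes the controls, and the centering makes the coupling through $\bar x$ negligible.

\begin{lemma}\label{l:burst}
Let $\kappa<p<\infty$, $R>0$, and let (\ref{sys}) be excitable. There are a unit vector $\nu_0$ and integers $L=O(\log M)$ such that the following holds for all large $M$. For arbitrary deterministic initial states $x_i(0)$ and any controller, one of the two disturbances $\nu(0)=\pm\nu_0$, $\nu(1)=\dots=\nu(L)=0$ gives
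\[
\Pb\big(\max_{0\le k\le L}e(k)>R^2\big)\ge cM^{1-p/2}.
\]
The sign is a measurable function of $\bar x(0)$ and $\bar u(0)$. Neither $c$ nor the threshold for $M$ depends on the initial states or the controller.
\end{lemma}

\begin{proof}
We may assume $e(0)\le R^2$. Fix $p_0\in(\kappa,p)$. By excitability there is an adjoint process $\psi$, with $\psi(0)=\xi$ and $\|\psi(k)\|_{p_0'}\le c\lambda^k$ for some $\lambda\in(0,1)$, such that $\xi^TD\ne0$ or $\xi^T\bC B\ne0$. In the first case put $j=0$ and choose $\nu_0$ with $d=\xi^TD\nu_0>0$. Otherwise put $j=1$ and choose $\nu_0$ with $d=\xi^T\bC B\nu_0>0$. Now $\E\bar x(1)=\bA\bar x(0)+F\bar u(0)+B\nu(0)$, and $\bar u(0)$ does not depend on $\nu(0)$. So in both cases the sign can be chosen to give
\begin{equation}\label{sign}
|\xi^T\E[\bC\bar x(j)+D\nu(j)]|\ge d .
\end{equation}
Let $L=\lceil\log M/\log(1/\lambda)\rceil$.

With the disturbance fixed, the controls form an adapted process. Replace them by zero at each time at which $\av{|u_i(k)|^2}>R^2$, and let $x_i$ denote the resulting states from now on. Put $X(k)=\av{|x_i(k)|^2}^{1/2}$ and $R_1^2=R^2/\lambda_{\min}(\Phi^T\Phi)$. Let $\sigma$ be the first $k\in[j+1,L]$ with $X(k)>R_1$, or $L$ if there is none. Let $G=\{X(\sigma)>R_1\}$. If the original run has $e(k)\le R^2$ for all $k\le L$, the replacement changes nothing and $G$ does not occur. So it suffices to bound $\Pb(G)$ from below.

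For $t\ge2$, Minkowski's inequality gives $(\E_kX(k+1)^t)^{1/t}\le c_t(X(k)+1)$. Therefore
\begin{equation}\label{over}
\|X(k)1_{\{\sigma\ge k\}}\|_t\le c_t,\qquad j+1\le k\le L .
\end{equation}

Let $\psi_i$ be $\psi$ evaluated on the noises $\omega_i(j+1),\omega_i(j+2),\dots$. For $k\ge j+1$ put
\[
\chi_i(k)=\omega_i(j)\psi_i(k-j-1),\qquad Z(k)=\av{\chi_i(k)^Tx_i(k)} .
\]
By (\ref{sys}) and (\ref{sign}), $|\E Z(j+1)|\ge d$. By independence, $\chi_i$ satisfies (\ref{adj}) for the noise $\omega_i$ and the filtration of the whole population. Hence
\[
\E_kZ(k+1)-Z(k)=\av{h_i(k)}^T\bar x(k),\qquad h_i(k)=\E_k[(\tilde A+\tilde C\omega_i(k))^T\chi_i(k+1)] .
\]
Each $h_i(k)$ is $\omega_i(j)$ times a function of later noises of agent $i$. So the $h_i(k)$, $1\le i\le M$, are independent and centered, and $\|h_i(k)\|_{p_0'}\le c\lambda^k$. By (\ref{mz}), $\E|\av{h_i(k)}|\le c\lambda^kM^{-1/p_0}$. Since $|\bar x(k)|\le R_1$ for $j+1\le k<\sigma$, we obtain
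\begin{equation}\label{Zlow}
|\E Z(\sigma)|\ge d-cM^{-1/p_0}.
\end{equation}

On the other hand, $H(k)=\av{|\chi_i(k)|^{p_0'}}^{1/p_0'}$ satisfies $\|H(k)\|_{p_0'}\le c\lambda^k$. Since $p_0>2$,
\[
|Z(k)|\le H(k)\av{|x_i(k)|^{p_0}}^{1/p_0}\le M^{1/2-1/p_0}H(k)X(k).
\]
Outside $G$ we have $\sigma=L$ and $X(L)\le R_1$, so $\E|Z(\sigma)|1_{G^c}\le cM^{1/2}\lambda^L\le cM^{-1/2}$. For $t>p_0$, H\"older's inequality and (\ref{over}) give
\[
\E|Z(\sigma)|1_G\le M^{1/2-1/p_0}\sum_{k=j+1}^L c\lambda^k\|X(k)1_{\{\sigma=k\}}1_G\|_{p_0}\le cM^{1/2-1/p_0}\,\Pb(G)^{1/p_0-1/t}.
\]
With (\ref{Zlow}), this yields $\Pb(G)\ge cM^{-(p_0/2-1)/(1-p_0/t)}$ for large $M$. Since $p_0<p$, a large $t$ completes the proof.
\end{proof}

For levels below $\gamma_*$ we use the Riccati recursion of the associated game, in the standard way \cite{BB}. Put $P_0=Q_0=0$ and
\begin{align}
|y|_{P_{t+1}}^2&=\min_v\big\{|\Phi y|^2+|v|^2+|Ay+Fv|_{P_t}^2+|Cy|_{P_t}^2\big\},\label{ricP}\\
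|m|_{Q_{t+1}}^2&=\min_u\max_\nu\big\{|\Phi m|^2+|u|^2-\gamma_1^2|\nu|^2+|\bA m+Fu+B\nu|_{Q_t}^2+|\bC m+D\nu|_{P_t}^2\big\}.\label{ricQ}
\end{align}
The recursion continues as long as $B^TQ_tB+D^TP_tD<\gamma_1^2I$. The minimizers are linear in $y$ and $m$, respectively, and the inner maximizer is linear in $(m,u)$.

\begin{lemma}\label{l:stop}
If $0<\gamma_1<\gamma_*$, the recursion stops: there are $t$ and a unit vector $\nu_0$ with $|B\nu_0|_{Q_t}^2+|D\nu_0|_{P_t}^2\ge\gamma_1^2$.
\end{lemma}

\begin{proof}
The matrices $P_t$ and $Q_t$ are nondecreasing in $t$, and $P_t\le P$ for any $P$ in (\ref{brP}). Suppose that the recursion never stops, and fix $\gamma_2\in(\gamma_1,\gamma_*)$. By monotonicity it does not stop at level $\gamma_2$ either. Denote that solution by $Q_t'$.

Consider $m(k+1)=\bA m+Fu+B\nu$ for $0\le k<t$, with output $\zeta(k)=(\Phi m,u,P_{t-1-k}^{1/2}(\bC m+D\nu))$. From $m(0)=0$, the minimizers at level $\gamma_1$ give $\|\zeta\|_{\ell^2}\le\gamma_1\|\nu\|_{\ell^2}$. For general $m(0)$, add to this response the undisturbed trajectory of a feedback that stabilizes $(\bA,F)$. We get a causal strategy with $\|\zeta\|_{\ell^2}\le c|m(0)|+\gamma_1\|\nu\|_{\ell^2}$, uniformly in $t$. Hence $\|\zeta\|^2_{\ell^2}-\gamma_2^2\|\nu\|^2_{\ell^2}\le c|m(0)|^2$. The maximizers at level $\gamma_2$ make the left side at least $|m(0)|_{Q_t'}^2$. So $Q_t'$ is bounded.

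The minimizing gains are then bounded too. Passing to the limit along a subsequence gives (\ref{brP})--(\ref{brQ}) at level $\gamma_2$, with non-strict inequalities and $P,Q\ge\Phi^T\Phi$. By (A2), the inequalities become strict if we multiply $P,Q$ by $1+\delta$ and $\gamma_2^2$ by $1+2\delta$, for any $\delta>0$. Thus $\gamma_*\le\gamma_2$, a contradiction.
\end{proof}

We can now prove the main theorem.

\begin{theorem}\label{t:main}
Assume (A1)--(A3).
\begin{itemize}
\item[(i)] If $0<\gamma<\gamma_*$, then $\limsup_{M\to\infty}T_M(\gamma)<\infty$.
\item[(ii)] If $\gamma>\gamma_*$ and $2<p<\kappa$, some feedback (\ref{law}) has lifetime at least $cM^{p/2-1}$ for large $M$.
\item[(iii)] If $\kappa<p<\infty$ and (\ref{sys}) is excitable, then for each $\gamma>0$ we have $T_M(\gamma)\le cM^{p/2-1}$ for large $M$.
\end{itemize}
In particular, if $\gamma>\gamma_*$ and either $\kappa=\infty$ or (\ref{sys}) is excitable, then
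\[
\lim_{M\to\infty}\frac{\log T_M(\gamma)}{\log M}=\frac\kappa2-1 .
\]
\end{theorem}

\begin{proof}
(ii) Theorem \ref{t:brl} gives $\Pb(\tau>K)\ge1/2$ for some $K$ of order $M^{p/2-1}$.

(iii) Fix a controller and $p_1\in(\kappa,p)$. Use Lemma \ref{l:burst} with exponent $p_1$ and $R^2=4\gamma^2/3$. Divide time into blocks of length $L+1$, numbered $h=0,1,\dots$. At the start of block $h$ apply the pulse $\pm2^h\nu_0$, and put $\nu=0$ in the rest of the block. Throughout this block, the right side of (\ref{gain}) is at most $4^hR^2$.

Condition on the past and divide states, controls and disturbance by $2^h$. With the sign given by the lemma, $e(k)>4^hR^2$ somewhere in the block with conditional probability at least $cM^{1-p_1/2}$. In that case (\ref{gain}) fails. So $\E\tau\le c(L+1)M^{p_1/2-1}\le cM^{p/2-1}$.

(i) Fix a controller and $\gamma_1\in(\gamma,\gamma_*)$. Put $\delta=(\gamma_1^2-\gamma^2)/3$ and take $t,\nu_0$ from Lemma \ref{l:stop}. We construct a trial of length $t+1$ that violates (\ref{gain}) with probability at least $c$, whatever the past. Repeating it proves (i).

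Condition on the past and call the start of the trial time 0. Apply a large multiple of $\nu_0$, and rescale so that $\nu(0)=\nu_0$. Since $e(0)$ does not depend on $\nu(0)$, we may arrange that $e(0)\le\delta_0$ and $\gamma^2\sum_{k<0}|\nu(k)|^2\le\delta_0$. Here $\delta_0\le\min\{\delta,1\}$ is a small constant.

For $1\le k\le t$, let $\nu(k)$ be the inner maximizer in (\ref{ricQ}) for the matrices $P_{t-k},Q_{t-k}$, evaluated at $(\bar x(k),\bar u(k))$. By (A2), $|\nu(k)|^2\le c_1e(k)$. We make one exception. Define
\[
R_k^2=1+\gamma^2\Big(1+c_1\sum_{1\le j<k}R_j^2\Big).
\]
From the first $k\geq 1$ with $e(k)>R_k^2$ to the end of the trial, put $\nu=0$. Then (\ref{gain}) fails at that $k$.

Consider also an auxiliary run with the same noises. In it the exception is never made, and the controls at time $k\ge1$ are replaced by zero whenever $\av{|u_i(k)|^2}>R_k^2$. The two runs agree unless the exception occurs. Let $\Xi=\sum_{k=0}^t(e(k)-\gamma^2|\nu(k)|^2)$ in the auxiliary run. If $\Xi>\delta$, the true run violates (\ref{gain}) in either case. By Minkowski's inequality, as for (\ref{over}), $e(k)$ and $|\nu(k)|^2$ in the auxiliary run have second moments at most $c$. So $\E\Xi^2\le c$.

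In the auxiliary run put $\Theta(k)=|m(k)|_{Q_{t+1-k}}^2+\av{|y_i(k)|_{P_{t+1-k}}^2}$ for $1\le k\le t+1$. With $m$, $y_i$, $b$ as in Section 3, $P=P_{t-k}$ and $Q=Q_{t-k}$, direct computation gives
\begin{align*}
\E_k\Theta(k+1)={}&|\bA m+F\bar u+B\nu|_Q^2+|b|_P^2+\av{|Ay_i+F(u_i-\bar u)|_P^2+|Cy_i|_P^2}\\
&+M^{-1}\av{|Cy_i+b|_Q^2-|Cy_i+b|_P^2}.
\end{align*}
For $k=0$ this yields $\E\Theta(1)\ge\gamma_1^2-c\sqrt{\delta_0}-c/M$. For $1\le k\le t$, (\ref{ricP})--(\ref{ricQ}) yield
\[
\E[\Theta(k+1)+e(k)-\gamma_1^2|\nu(k)|^2]\ge\E\Theta(k)-c/M .
\]
Since $\Theta(t+1)=0$, summing gives $\E\Xi\ge3\delta-c\sqrt{\delta_0}-c/M\ge2\delta$ for small $\delta_0$ and large $M$. By the Cauchy--Schwarz inequality, $\Pb(\Xi>\delta)\ge\delta^2/\E\Xi^2\ge c$.
\end{proof}

The same arguments determine the exponent of a linear feedback of the form used in \cite{ZM}.

\begin{corollary}\label{c:lin}
Assume (A1)--(A3), let $(U,\bU)$ be certified at level $\gamma$, and let $[D\ \ \bC B]$ have rank $n$. Let $\kappa(U)$ be the moment index of $(A+FU,C,0)$, and suppose that it is finite. Then the feedback $u_i=U(x_i-\bar x)+\bU\bar x$ has lifetime $M^{\kappa(U)/2-1+o(1)}$.
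\end{corollary}

\begin{proof}
For $p<p_1<\kappa(U)$ we may take $f(y)=Uy$ in Section 3. Then (\ref{law}) is the linear feedback, and Theorem \ref{t:brl} gives the lower bound. The closed loop has the form (\ref{sys}) with $A+FU$, $\tilde A+F(\bU-U)$ and $0$ in place of $A$, $\tilde A$ and $F$. Its energy is at least $\av{|\Phi x_i|^2}$. Theorem \ref{t:main}(iii) for that system, with zero control, gives the upper bound.
\end{proof}

\begin{remark}
The pulses in (iii) grow only to outweigh the slack accumulated in (\ref{gain}). The same time scale appears for disturbances with $|\nu(k)|\le1$. For $2<p<\kappa$, Theorem \ref{t:brl} keeps $e(k)$ below a constant for order $M^{p/2-1}$ steps. For $p>\kappa$ and an excitable system, Lemma \ref{l:burst} with unit pulses drives $e(k)$ above any given constant in expected time $O(M^{p/2-1})$, under every controller.
\end{remark}

\section{Algorithm and Examples}

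For $\gamma>\gamma_*$ and $2<p<\kappa$, the feedback is obtained as follows.
\begin{itemize}
\item[i)] Find $(U,\bU,P,Q)$ satisfying (\ref{brP})--(\ref{brQ}).
\item[ii)] Choose $p_1\in(p,\kappa)$ and iterate (\ref{vi}) with exponent $p_1$ until $J_{t+1}-J_t\le1/2$ on the unit sphere. This happens after finitely many steps by the proof of Lemma \ref{l:alt}. Then $N=J_t^{1/p_1}$ and the minimizer $f$ in (\ref{vi}) satisfy (\ref{contr}).
\item[iii)] Choose $r,\theta,\rho$ as in Section 3, scale $N$ to satisfy (\ref{scale}), and take $\eta$ as in Lemma \ref{l:diss}.
\item[iv)] At each time, broadcast $\bar x(k)$ and $S(k)$. Each agent applies (\ref{law}).
\end{itemize}

In both examples all dimensions are one, $\omega$ is standard Gaussian, $F=D=1$, $B=0$ and $\bA=\bC=0$. Then (\ref{brQ}) is solvable exactly when $P<\gamma^2$. Hence $\gamma_*^2$ is the positive root $P_\infty$ of
\[
P=\Phi^2+C^2P+\frac{A^2P}{1+P}.
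\]
The Riccati gain $U=-AP_\infty/(1+P_\infty)$, with $\bU=0$, is certified at every $\gamma>\gamma_*$. The index $\kappa(U)$ is the positive solution $p$ of $\E|A+U+C\omega|^p=1$. By symmetry of $\omega$, $\kappa$ is the positive solution of $\E|C\omega|^p=1$, and one may take $f(y)=-Ay$.

\begin{example}
Let $A=1$, $C=1/2$ and $\Phi^2=1/24$. Then $\gamma_*^2=1/2$ and $U=-1/3$. We have
\[
\E\Big(\frac23+\frac\omega2\Big)^4=\frac{16}{81}+\frac23+\frac3{16}>1,\qquad\E\Big(\frac\omega2\Big)^{10}=\frac{945}{1024}<1 .
\]
So $\kappa(U)<4$ and $\kappa>10$. At any level $\gamma>\gamma_*$, the Riccati feedback has lifetime $o(M)$. Feedback (\ref{law}), which differs from it only on outliers, achieves a lifetime of at least $cM^4$.
\end{example}

\begin{example}
Given any $\beta>1$, there is a plant with $\kappa/2-1>\beta$ in which \emph{every} linear feedback certified at level $\beta\gamma_*$ has lifetime exponent below $1/\beta$.

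Take $A,C>0$ with $A^2+C^2=1$, and $C$ so small that $\kappa>2\beta+2$. The Riccati equation becomes $A^2P^2/(1+P)=\Phi^2$, so $\gamma_*\to0$ as $\Phi\to0$. A gain certified at level $\beta\gamma_*$ satisfies $U^2<P<\beta^2\gamma_*^2$, so such gains tend to zero uniformly. Since $\|A+C\omega\|_2=1$ and $|A+C\omega|$ is not constant, $\|A+C\omega\|_{2+2/\beta}>1$. Hence $\kappa(U)<2+2/\beta$ for all these gains when $\Phi$ is small. Corollary \ref{c:lin} gives the claim.
\end{example}

\section{Conclusion}

For time-invariant populations with a common disturbance satisfying (A1)--(A3), the mean-field level $\gamma_*$ separates bounded lifetimes from lifetimes that grow with $M$. Above it, an excitable system has optimal exponent $\kappa/2-1$. This exponent depends on moments of order higher than two, which the Riccati design does not take into account. It is approached by changing the linear feedback on outliers only. We have not treated the level $\gamma=\gamma_*$, factors of order $M^{o(1)}$, or disturbances that differ between agents.

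\end{document}
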